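\documentclass[10pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Clos}{\operatorname{clos}}

\begin{document}

\title{A Short Proof of the Poincar\'{e}-Bendixson Property\\ for Strongly $2$-Cooperative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strongly $2$-cooperative system, two solutions whose difference has at most one sign variation keep this property at all later times. Weiss and Margaliot showed that for a time-invariant~$C^1$ system of this type on a convex state-space, every nonempty compact omega-limit set without equilibria is a closed orbit. Their proof uses compound matrices and, through an argument of Sanchez, the closing lemma. How much of this is needed? We give a self-contained proof that uses only basic facts on differential equations and the Jordan curve theorem. The main step shows, by connectedness and compactness, that a cyclic count of sign variations takes a single value on the differences of distinct points of such a limit set. One Jordan curve argument then completes the proof.
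\end{abstract}

\section{Introduction}

Many oscillators in biology and engineering consist of units that are arranged in a ring and form a negative feedback loop. Although the number of units may be large, such rings often behave asymptotically like planar systems~\citep{MPS}. \cite{WM} explained this for a broad class of systems, which they called \emph{strongly $2$-cooperative}. For an application of their result to the existence of oscillations see~\cite{KGM}, and for geometric intuition see~\cite{Sontag}.

To describe this class, consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),
\end{equation}
where~$f$ is~$C^1$ and the solutions evolve, for all~$t\geq0$, on a convex set~$\Omega\subseteq\R^n$, $n\geq 2$. Let~$\phi_t p$ be the solution at time~$t$ that starts at~$p$. For~$p,q\in\Omega$, the difference~$z(t):=\phi_tp-\phi_tq$ solves the \emph{variational system}
\begin{equation}\label{eq:var}
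\dot z=A^{pq}(t)z,\qquad
A^{pq}(t):=\int_0^1 \frac{\partial f}{\partial x}\big(r\phi_tp+(1-r)\phi_tq\big)\,\mathrm{d}r .
\end{equation}
Roughly speaking, \eqref{eq:sys} is strongly $2$-cooperative if each of these linear time-varying~(LTV) systems maps the set of nonzero vectors with at most one sign variation into its interior. The main theorem of~\cite{WM} asserts that in this case every nonempty compact omega-limit set~$\omega\subseteq\Omega$ that contains no equilibrium is a closed orbit. The purpose of this paper is to give a simpler proof of this theorem, with no additional assumptions.

The original proof uses sign-regular and compound matrices to show that every closed orbit projects one-to-one to a plane. For the passage to general limit sets it refers to an argument of~\cite{Sanchez}, which rests on the~$C^1$ closing lemma. \cite{FWW} proved the theorem of Sanchez without the closing lemma, but that theorem covers only the so-called pseudo-ordered solutions.

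The work closest to ours is the theory of integer-valued Lyapunov functions. Such functions were used by~\cite{Smillie} for tridiagonal systems, by~\cite{MPS} and~\cite{MPSell} for cyclic systems, and by~\cite{FMP} for parabolic equations on the circle. \cite{BMV} put the argument of Fiedler and Mallet-Paret in axiomatic form. In the absence of equilibria it proves three propositions in turn: the limit set of each orbit in~$\omega$ contains a closed orbit; each orbit in~$\omega$ is closed; and a closed orbit in~$\omega$ is all of~$\omega$. Sign variations are counted on one orbit closure at a time, and the planar embedding of the whole of~$\omega$ comes only in the last part. That argument also treats limit sets with equilibria, which we do not consider. Related embedding theorems are due to~\cite{Ter} for limit sets, and to~\cite{CZZ} for components of the Birkhoff center.

Our proof is shorter because it obtains the embedding first. It has three parts.
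\begin{itemize}
\item A cyclic count of sign variations does not increase along~\eqref{eq:var}. We derive this directly from the definition, by testing it on vectors with at most two nonzero entries. No minors or irreducibility conditions appear.
\item If~$\omega$ contains no equilibrium, then the count takes one value on all the differences of distinct points of~$\omega$, and on the nonzero differences between~$\omega$ and a suitable trajectory whose limit set is~$\omega$. This is the main step. It needs no planar topology and no prior knowledge of closed orbits.
\item A single Jordan curve argument then replaces all three propositions above.
\end{itemize}
The closing lemma, chain recurrence and Floquet theory are not used, and neither is any lemma from~\citep{WM}. Borrowed ideas are credited where they occur.

Section~\ref{sec:pre} defines the count and lists the standard facts that we need. Section~\ref{sec:lin} treats linear systems, and Section~\ref{sec:non} states and proves the theorem. Section~\ref{sec:conc} contains some closing comments.

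As for notation, $z_i$ is entry~$i$ of the vector~$z$, a prime denotes transposition, and~$\Clos(S)$ is the closure of the set~$S$. A closed orbit is the orbit of a nonconstant periodic solution. The projection~$\pi:\R^n\to\R^2$ is defined by~$\pi z:=\begin{bmatrix}z_1&z_2\end{bmatrix}'$.

\section{Preliminaries}\label{sec:pre}

For~$n=2$ no counting is needed, so we assume that~$n\geq3$ until Section~\ref{sec:pb}.

\subsection{Sign variations around a ring}

We extend every~$z\in\R^n$ to all integer indices by the rule
\[
z_{i+n}=-z_i .
\]
A \emph{signing} of~$z$ is a vector~$\sigma\in\{-1,1\}^n$ such that~$\sigma_iz_i\geq0$ for all~$i$. The classical count~$s^-(z)$ [$s^+(z)$] is the minimum [maximum], over all signings of~$z$, of the number of indices~$i\in\{1,\dots,n-1\}$ with~$\sigma_i\neq\sigma_{i+1}$.

Define~$N^-(z)$ and~$N^+(z)$ in the same way, but with~$i\in\{1,\dots,n\}$. This is the count that~\cite{MPS} use for negative feedback. For example, $z=\begin{bmatrix}1&0&2&-1\end{bmatrix}'$ has two signings, and they give~$N^-(z)=1$ and~$N^+(z)=3$. Since~$\sigma_{n+1}=-\sigma_1$, the number~$N^\pm$ is~$s^\pm$ rounded up to an odd integer. Hence
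\[
P^2_\pm:=\{z: s^\pm(z)\leq1\}=\{z:N^\pm(z)=1\}.
\]

If~$w$ is close enough to~$z$, then every signing of~$w$ is a signing of~$z$, so
\begin{equation}\label{eq:semi}
N^-(z)\leq N^-(w)\leq N^+(w)\leq N^+(z).
\end{equation}
Also, a signing~$\sigma$ of~$z$ is the only signing of~$z+\varepsilon\sigma$ for~$\varepsilon>0$. Thus
\begin{equation}\label{eq:limsup}
N^+(z)=\limsup_{w\to z}N^-(w).
\end{equation}
Let
\[
R_k:=\{z\in\R^n: N^-(z)=N^+(z)=k\},
\]
and call~$z$ \emph{regular} if it belongs to some~$R_k$. These sets are disjoint, and~$R_k=-R_k$. By~\eqref{eq:semi} they are open, and~$N^-\leq k\leq N^+$ on~$\Clos(R_k)$. In particular, a continuous curve of regular vectors stays in a single~$R_k$.

A \emph{gap} of~$z$ is a pair of integers~$j<\ell$ such that~$z_jz_\ell\neq0$, $z_i=0$ for all~$j<i<\ell$, and either~$\ell\geq j+3$, or~$\ell=j+2$ and~$z_jz_\ell>0$.

\begin{Lemma}\label{lem:gap}
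A vector~$z$ is regular iff it is nonzero and has no gap. In particular, $\pi z\neq0$ for every regular~$z$.
\end{Lemma}

\begin{proof}
If~$z\neq0$ has no gap, then each zero entry lies between two nonzero entries of opposite signs, so the sign assigned to it does not affect the count. If~$z$ has a gap~$(j,\ell)$, or if~$z=0$ and~$j$ is arbitrary, then some signing satisfies~$\sigma_j=\sigma_{j+2}$. Reversing~$\sigma_{j+1}$ gives another signing, whose count differs by two.
\end{proof}

\subsection{Omega-limit sets and Jordan curves}

Let~$\omega(p)$ be the set of limit points of~$\phi_tp$ as~$t\to\infty$, and let
\[
X(p):=\{\phi_tp:t\geq0\}\cup\omega(p).
\]
Suppose that~$\omega(p)$ is a nonempty compact subset of~$\Omega$. The following facts are standard (see, e.g.,~\cite[Ch.~VII]{Hartman}). The set~$X(p)$ is compact and~$\omega(p)$ is connected. Solutions in~$\omega(p)$ exist for all real~$t$, and~$\phi_t\omega(p)=\omega(p)$. If~$t_j\to\infty$ and~$\phi_{t_j}p\to u$, then~$\phi_{t_j+t}p\to\phi_tu$ for every real~$t$.

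We also use the Jordan curve theorem: the complement of a simple closed curve in the plane has exactly two components, and the curve is the boundary of each of them.

\section{Strongly $2$-positive linear systems}\label{sec:lin}

Consider the LTV system
\begin{equation}\label{eq:ltv}
\dot z=A(t)z,
\end{equation}
where~$A:[0,\infty)\to\R^{n\times n}$ is continuous.

\begin{Definition}\citep{WM}
The system~\eqref{eq:ltv} is \emph{strongly $2$-positive} if~$z(s)\in P^2_-\setminus\{0\}$ implies~$z(t)\in P^2_+$ for all~$0\leq s<t$. The system~\eqref{eq:sys} is \emph{strongly $2$-cooperative} if~\eqref{eq:var} is strongly $2$-positive for all~$p,q\in\Omega$.
\end{Definition}

This definition involves only the lowest value of the count. The next result extends it to all values.

\begin{Theorem}\label{thm:vdp}
If~\eqref{eq:ltv} is strongly $2$-positive, then every nonzero solution satisfies
\[
N^+(z(t))\leq N^-(z(s))\quad\text{for all } 0\leq s<t .
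\]
\end{Theorem}

In the terminology of~\cite{WM}, this says that the system is strongly $k$-positive for every even~$k$. They note the corresponding fact for~\eqref{eq:sys} in a remark based on their analysis of compound matrices. We give a direct proof. Its second step uses elementary factors, a classical device in total positivity~\citep{FJ}.

\begin{proof}
A vector in~$\R^n$ with one or two nonzero entries lies in~$P^2_-\setminus\{0\}$, and~$P^2_+=R_1$. Hence every solution~$w$ of~\eqref{eq:ltv} satisfies
\begin{equation}\label{eq:test}
w(r)\text{ has one or two nonzero entries}\implies w(\rho)\in R_1\text{ for all }\rho>r.
\end{equation}

\noindent\emph{Step 1: only neighbors interact.}
Extend the entries of~$A$ by~$a_{i+n,j}=a_{i,j+n}=-a_{ij}$. Then~$\dot z_i=\sum_j a_{ij}z_j$ for every integer~$i$, where~$j$ runs over any~$n$ consecutive integers.

Fix~$r\geq0$ and~$j<i<\ell<j+n$. Let~$w$ be a solution with~$w_j(r),w_\ell(r)>0$ and with all other entries (modulo~$n$) equal to zero at time~$r$. If~$\dot w_i(r)<0$, then just after time~$r$ the entries~$j,i,\ell,j+n$ have the signs~$+,-,+,-$, contradicting~\eqref{eq:test}. So~$a_{ij}(r)w_j(r)+a_{i\ell}(r)w_\ell(r)\geq0$. The two positive values are arbitrary, and thus~$a_{ij}(r),a_{i\ell}(r)\geq0$.

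This shows that~$a_{ij}\geq0$ whenever~$1\leq|i-j|\leq n-2$. If~$2\leq i-j\leq n-2$, then this applies also to~$a_{i,j+n}=-a_{ij}$, so~$a_{ij}=0$. Summing over~$j=i-n+2,\dots,i+1$ gives
\begin{equation}\label{eq:ring}
\dot z_i=a_{i,i-1}z_{i-1}+a_{ii}z_i+a_{i,i+1}z_{i+1},\qquad a_{i,i\pm1}\geq0 .
\end{equation}

\noindent\emph{Step 2: neither~$N^-$ nor~$N^+$ increases.}
Call a linear map \emph{elementary} if it multiplies one entry~$z_i$ by a positive number, or adds to it a nonnegative multiple of a neighbor~$z_j$, $j=i\pm1$. Such a map does not increase~$N^-$. Indeed, if a signing~$\sigma$ of~$z$ is not a signing of the image, then the map is of the second kind and~$\sigma_i\neq\sigma_j$. Reversing~$\sigma_i$ gives a signing of the image. This removes the variation between~$i$ and~$j$, and creates at most one on the other side of~$i$.

Let~$\Phi$ be the transition matrix from time~$s$ to time~$t>s$, and let~$h:=(t-s)/m$. By Euler's method, $\Phi$ is the limit as~$m\to\infty$ of a product of~$m$ matrices of the form~$I+hA(r)$, with~$s\leq r<t$. By~\eqref{eq:ring}, each of them is a product of~$3n$ elementary maps up to a uniform error~$O(h^2)$. So~$\Phi$ is a limit of products of elementary maps, and~\eqref{eq:semi} gives~$N^-(\Phi z)\leq N^-(z)$ for all~$z$. Since~$\Phi$ is a homeomorphism, \eqref{eq:limsup} now gives~$N^+(\Phi z)\leq N^+(z)$.

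\medskip
\noindent\emph{Step 3: $z(r)$ is regular for some~$r\in(s,t)$.}
Choose~$r\in(s,t)$ that maximizes the number of nonzero entries of~$z(r)$. On some interval~$J$ around~$r$ the nonzero entries keep their signs, so the zero entries remain zero. Suppose that~$z(r)$ has a gap~$(j,\ell)$. Then~$\dot z_{j+1}=\dot z_{\ell-1}=0$ on~$J$. For both kinds of gap, \eqref{eq:ring} gives
\[
a_{j+1,j}=a_{\ell-1,\ell}=0\quad\text{on }J.
\]
Hence the entries~$j+1,\dots,\ell-1$ of \emph{any} solution satisfy on~$J$ a homogeneous linear system of their own.

Let~$w$ be the solution such that~$w(r)$ agrees with~$z(r)$ at the indices~$j$ and~$\ell$ (modulo~$n$) and is zero elsewhere. Its entries~$j+1,\dots,\ell-1$ vanish on~$J$, so~$w$ still has the gap~$(j,\ell)$ just after time~$r$. By Lemma~\ref{lem:gap}, this contradicts~\eqref{eq:test}. Thus~$z(r)$ is regular, and Step~2 yields
\[
N^+(z(t))\leq N^+(z(r))=N^-(z(r))\leq N^-(z(s)).\qedhere
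\]
\end{proof}

\section{Application to nonlinear systems}\label{sec:non}

We can now state the theorem precisely.

\begin{Theorem}\label{thm:main}\citep{WM}
Let~\eqref{eq:sys} be strongly $2$-cooperative, and let~$x_0\in\Omega$. If~$\omega:=\omega(x_0)$ is a nonempty compact subset of~$\Omega$ that contains no equilibrium, then~$\omega$ is a closed orbit.
\end{Theorem}

We first count sign variations on~$\omega$, and then pass to the plane.

\subsection{Sign variations on the omega-limit set}

In this subsection we assume the hypotheses of Thm.~\ref{thm:main}, and write~$x(t):=\phi_tx_0$ and~$X:=X(x_0)$. By Thm.~\ref{thm:vdp}, any two distinct points~$p,q\in X$ satisfy
\begin{equation}\label{eq:drop}
N^+(\phi_tp-\phi_tq)\leq N^-(p-q)\quad\text{for all }t>0 .
\end{equation}
Define their \emph{final count} by
\[
\nu(p,q):=\min_{t\geq0}N^-(\phi_tp-\phi_tq).
\]
By~\eqref{eq:drop}, $\phi_tp-\phi_tq\in R_{\nu(p,q)}$ for all large~$t$. In particular, $\nu(\phi_sp,\phi_sq)=\nu(p,q)$ for all~$s\geq0$.

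The next lemma, and part~(a) of the one after it, adapt observations of~\cite{FMP}; compare~\cite[Lemmas~4.2 and~5.1]{BMV}.

\begin{Lemma}\label{lem:limit}
Let~$u,v\in\omega$ be distinct.
\begin{enumerate}[(a)]
\item If~$\phi_tu-\phi_tv\in\Clos(R_k)$ for~$t=\pm1$, then~$u-v\in R_k$.
\item If~$\phi_{t_j}p\to u$ and~$\phi_{t_j}q\to v$ for some~$p,q\in X$ and~$t_j\to\infty$, then~$p\neq q$ and~$u-v\in R_{\nu(p,q)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For~(a), applying~\eqref{eq:drop} twice gives
\[
k\leq N^+(\phi_1u-\phi_1v)\leq N^-(u-v)\leq N^+(u-v)\leq N^-(\phi_{-1}u-\phi_{-1}v)\leq k .
\]
In~(b), clearly~$p\neq q$. The vectors~$\phi_{t_j\pm1}p-\phi_{t_j\pm1}q$ lie in~$R_{\nu(p,q)}$ for large~$j$ and converge to~$\phi_{\pm1}u-\phi_{\pm1}v$, so~(a) applies.
\end{proof}

We now show that all the orbits in~$\omega$ have the same count, and that no smaller count occurs anywhere in~$X$.

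\begin{Lemma}\label{lem:level}
There exists an integer~$k$ such that:
\begin{enumerate}[(a)]
\item $u-v\in R_k$ whenever~$u,v\in\omega$ are distinct points of the same orbit;
\item $N^-(p-q)\geq k$ for all distinct~$p,q\in X$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For~$u\in\omega$, let~$T_u$ be its minimal period, with~$T_u:=\infty$ if~$u$ is not periodic. Since~$u$ is not an equilibrium, $T_u>0$. By Lemma~\ref{lem:limit}(b),
\begin{equation}\label{eq:shift}
u-\phi_\tau u\in R_{\nu(x_0,x(\tau))}\quad\text{for all }\tau>0\text{ with }\phi_\tau u\neq u .
\end{equation}
For~$0<\tau<T_u$ this is a continuous curve of regular vectors, so~$\nu(x_0,x(\tau))$ equals a constant~$k$ on~$(0,T_u)$. Any two such intervals overlap, so~$k$ does not depend on~$u$. Two distinct points of an orbit can be written, in some order, as~$u$ and~$\phi_\tau u$ with~$0<\tau<T_u$. This proves~(a).

Now fix~$u\in\omega$. If~$\tau>0$ is not a period of~$u$, then~(a) and~\eqref{eq:shift} give~$\nu(x_0,x(\tau))=k$, so~$N^+(x(t)-x(t+\tau))\geq k$ for all~$t\geq0$. These values of~$\tau$ are dense in~$[0,\infty)$, and the set~$\{z:N^+(z)\geq k\}$ is closed and symmetric. Hence~$N^+(p-q)\geq k$ for all~$p,q\in X$. For~$p\neq q$, \eqref{eq:drop} gives~$N^-(p-q)\geq N^+(\phi_1p-\phi_1q)\geq k$.
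\end{proof}

The next result is the main step. The Fiedler--Mallet-Paret argument also compares the tail of the trajectory with points of~$\omega$, but for one orbit closure and under a condition on its limit sets (see~\cite[Lemma~5.2]{BMV}). Here the comparison covers all of~$\omega$ at once.

\begin{Proposition}\label{prop:key}
Let~$k$ be as in Lemma~\ref{lem:level}. There exists~$\xi\in X$ with~$\omega(\xi)=\omega$ such that
\[
p-y\in R_k\quad\text{for all }p\in X(\xi)\text{ and }y\in\omega\text{ with }p\neq y .
\]
\end{Proposition}

\begin{proof}
\emph{Case 1.} Suppose that~$\omega(\xi)=\omega$ for some~$\xi\in\omega$. Then~$X(\xi)=\omega$, and the orbit of~$\xi$ is dense in this set. By Lemma~\ref{lem:level}(a), all differences of distinct points of~$\omega$ lie in~$\Clos(R_k)$. By Lemma~\ref{lem:limit}(a), they lie in~$R_k$.

\medskip
\noindent\emph{Case 2.} Suppose that~$\omega(y)\neq\omega$ for every~$y\in\omega$. In particular, $x(t)\notin\omega$ for all~$t\geq0$. We claim that
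\begin{equation}\label{eq:claim}
\nu(x_0,y)=k\quad\text{for all }y\in\omega .
\end{equation}
Fix~$y\in\omega$. Since~$\omega(y)\neq\omega$, the difference~$x(t)-\phi_ty$ does not tend to zero. So there exist~$t_j\to\infty$ and distinct~$u,v\in\omega$ with~$x(t_j)\to u$ and~$\phi_{t_j}y\to v$. If~$u$ and~$v$ lie on the same orbit, then Lemmas~\ref{lem:limit}(b) and~\ref{lem:level}(a) give~$\nu(x_0,y)=k$. Otherwise, Lemma~\ref{lem:limit}(b) gives
\[
u-\phi_\tau v\in R_{\nu(x_0,\phi_\tau y)}\quad\text{for all }\tau\in\R .
\]
This is a continuous curve of regular vectors, so~$\nu(x_0,\phi_\tau y)$ does not depend on~$\tau$, and we may compute it at a convenient shift. Pick a point~$\tilde y\neq y$ on the orbit of~$y$. Then~$\tilde y-y$ lies in the open set~$R_k$, and~$x(t)$ accumulates at~$\tilde y$. Hence~$x(s)-y\in R_k$ for some~$s\geq0$, and
\[
\nu(x_0,y)=\nu(x_0,\phi_{-s}y)=\nu(x(s),y)\leq k .
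\]
Lemma~\ref{lem:level}(b) gives the opposite inequality, and~\eqref{eq:claim} follows.

For~$t\geq0$, let
\[
U_t:=\{y\in\omega: x(t)-\phi_ty\in R_k\}.
\]
These sets are open in~$\omega$, and they cover~$\omega$ by~\eqref{eq:claim}. They increase with~$t$, because the count cannot rise by~\eqref{eq:drop} and cannot fall below~$k$ by Lemma~\ref{lem:level}(b). By compactness, there exists~$T$ such that~$U_t=\omega$ for all~$t\geq T$. As~$\phi_t\omega=\omega$, this means that
\[
x(t)-y\in R_k\quad\text{for all }t\geq T\text{ and all }y\in\omega .
\]
Passing to limit points of~$x(t)$ shows that all differences of points of~$\omega$ lie in~$\Clos(R_k)$. By Lemma~\ref{lem:limit}(a), the nonzero ones lie in~$R_k$. Thus~$\xi:=x(T)$ has the required property.
\end{proof}

\subsection{The Poincar\'{e}-Bendixson property}\label{sec:pb}

The last auxiliary result holds for any~$n\geq2$ and does not involve sign variations. The Jordan curve in its proof is the one from the classical planar theorem. The idea that a projected trajectory cannot accumulate on both sides of a closed orbit is also known, for example from three-dimensional competitive systems~\cite[Ch.~3]{Smith}. We use the two together.

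\begin{Lemma}\label{lem:plane}
Let~$\omega=\omega(\xi)\subseteq\Omega$ be a nonempty compact omega-limit set of~\eqref{eq:sys} that contains no equilibrium. If
\begin{equation}\label{eq:inj}
\pi p\neq\pi y\quad\text{for all }p\in X(\xi)\text{ and }y\in\omega\text{ with }p\neq y,
\end{equation}
then~$\omega$ is a closed orbit.
\end{Lemma}

\begin{proof}
We may assume that~$\xi$ is not periodic. Note that~$\pi$ is one-to-one on~$\omega$.

\medskip
\noindent\emph{Step 1: a transversal.}
Pick~$v\in\omega$. The set~$\omega(v)\subseteq\omega$ contains a nonconstant solution, whose projection is also nonconstant. So there exists~$u\in\omega(v)$ with~$\pi f(u)\neq0$. Call the direction of~$\pi f(u)$ ``up''. The set~$X(\xi)$ is compact, and by~\eqref{eq:inj} $u$ is its only point that projects to~$\pi u$. Hence there is a short open horizontal segment~$S$ through~$\pi u$ such that~$\pi f(p)$ has a positive vertical component whenever~$p\in X(\xi)$ and~$\pi p\in\Clos(S)$. The projection of a solution in~$X(\xi)$ therefore meets~$S$ finitely many times in a bounded time interval, and always crosses it transversally and upward.

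Let
\[
G:=\{y\in\omega:\ \pi\phi_ty\in S\text{ for at least two values of }t\in\R\}.
\]
This set is invariant. A transversal crossing persists under a small change of the initial point. So~$G$ is open in~$\omega$, and~$v\in G$ because~$\phi_tv$ accumulates at~$u$.

\medskip
\noindent\emph{Step 2: a Jordan curve.}
Fix~$y\in G$. Let~$a<b$ be consecutive times at which~$\pi\phi_ty\in S$, and let
\[
\alpha:=\pi\phi_ay,\qquad\beta:=\pi\phi_by,\qquad\Lambda:=\{\phi_ty:a\leq t\leq b\}.
\]
The point~$y$ has no period smaller than~$b-a$, as this would give a crossing between~$a$ and~$b$. Hence the union~$\Gamma$ of~$\pi\Lambda$ and the segment~$[\alpha,\beta]\subset S$ is a simple closed curve. The segment may be a single point.

Near this segment, $\Gamma$ consists of an arc that arrives transversally at~$\beta$ from below, the segment itself, and an arc that leaves~$\alpha$ transversally upward. It thus cuts a thin rectangle around the segment into two connected pieces. They lie in different components of~$\R^2\setminus\Gamma$, since~$\Gamma$ is the boundary of both components. This has the following consequences.
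\begin{enumerate}[(i)]
\item If~$\alpha\neq\beta$, then one component~$D_+$ contains the points just above the open segment~$(\alpha,\beta)$, and also~$\pi\phi_{b+\varepsilon}y$ for small~$\varepsilon>0$. The other component~$D_-$ contains the points just below it, and also~$\pi\phi_{a-\varepsilon}y$.
\item If~$\alpha=\beta$, then the two parts of~$S\setminus\{\alpha\}$ lie in different components.
\end{enumerate}

\noindent\emph{Step 3: $\pi\omega$ does not meet both components.}
If the solution~$\phi_t\xi$ ever visits~$\Lambda$, then~$\Lambda$ is a compact arc of its own nonperiodic orbit. So in any case~$\phi_t\xi\notin\Lambda$ for all large~$t$, and then~$\pi\phi_t\xi\notin\pi\Lambda$ by~\eqref{eq:inj}. From then on, $\pi\phi_t\xi$ can meet~$\Gamma$ only in~$(\alpha,\beta)$, passing from~$D_-$ to~$D_+$. This can happen at most once. Thus~$\pi\phi_t\xi$ eventually stays in one component, and has no limit point in the other.

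\medskip
\noindent\emph{Step 4: conclusion.}
By Step~3 and~(i), $\alpha=\beta$, so~$y$ lies on a closed orbit. By Step~3 and~(ii), $\alpha$ is the leftmost or the rightmost point of~$S\cap\pi\omega$. Since~$\alpha$ determines the orbit of~$y$, the set~$G$ is a union of one or two closed orbits. It is therefore closed, as well as open in~$\omega$. As~$\omega$ is connected, $G=\omega$ and there is only one orbit.
\end{proof}

\begin{Remark}
It would not be enough to know that~$\omega$ embeds in the plane, since an annulus filled with closed orbits does so too. This is why Prop.~\ref{prop:key} also keeps track of the trajectory of~$\xi$.
\end{Remark}

The theorem now follows.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If~$n=2$, then~$\pi$ is the identity and~\eqref{eq:inj} holds with~$\xi=x_0$. If~$n\geq3$, then Prop.~\ref{prop:key} and Lemma~\ref{lem:gap} provide a point~$\xi$ with~$\omega(\xi)=\omega$ that satisfies~\eqref{eq:inj}. In both cases, Lemma~\ref{lem:plane} shows that~$\omega$ is a closed orbit.
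\end{proof}

\section{Conclusion}\label{sec:conc}

In a strongly $2$-cooperative system, a nonempty compact omega-limit set without equilibria carries a single count of sign variations. This can be proved before anything is known about its closed orbits, by shifting one solution in time relative to another. Once it is known, the Poincar\'{e}-Bendixson property needs about as much topology as it does in the plane.

The absence of equilibria enters already in Lemma~\ref{lem:level}, where it lets us compare each point of~$\omega$ with other points of its own orbit. We have not examined whether the same order of steps also shortens the known analysis of limit sets that contain equilibria. Another possible direction is to adapt the argument to delay and parabolic equations, where an inequality like~\eqref{eq:drop} is available but solutions cannot in general be continued backward in time.

\end{document}
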